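\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[english]{babel}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Id}{{\bf I}}
\newcommand{\sO}{\widetilde O}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fr}{{\rm fr}}
\newcommand{\ip}{{\rm int}}
\newcommand{\Sweep}{\mathbf{Sweep}}
\newcommand{\Cut}{\mathbf{Cut}}
\newcommand{\pf}{\noindent{\bf Proof.}\ }

\begin{document}
\title{LDU factorization of integer matrices in matrix multiplication time: exact pivots and accurate triangular factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LDU factorization in matrix multiplication time}
\institute{}
\maketitle

\begin{abstract}
Malaschonok's block recursive algorithm finds the LDU factorization of a matrix over a commutative domain in $O(n^\omega)$ operations of the domain. For an integer matrix with $b$-bit entries its operands grow to about $nb$ bits, and the bit cost is $\sO(n^{\omega+1}b)$. We give a deterministic algorithm which, for every integer matrix of rank $r\ge1$, finds the factor $D$ exactly in $\sO(n^2r^{\omega-2}b)$ bit operations. This factor consists of the rank profile matrix and all $r$ nested pivot minors. At the same cost the algorithm finds every column of $L$ and every row of $U$ with normwise relative error $2^{-b}$, and does the same for the two inverse factors. A relative error $2^{-p}$, with $b\le p\le rb$, costs at most $\sO(n^\omega b^{\omega-2}p^{3-\omega})$. No assumption is made on the leading minors or on the condition number. The algorithm computes exactly with compressed Schur complements, in which the space per entry is inversely proportional to the order of the block.
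\end{abstract}

\section*{Introduction}

Exact triangular factorization is a basic tool of computer algebra. It goes back to the fraction-free elimination of Bareiss \cite{Ba}; see \cite{MJK} for later forms. For matrices of arbitrary rank over a field, the LEU algorithm \cite{LEU} and the algorithm of Dumas, Pernet and Sultan \cite{DPS} have the complexity of matrix multiplication, and the latter needs $O(n^2r^{\omega-2})$ field operations for rank $r$. Malaschonok \cite{Ma} extended the LEU algorithm to commutative domains. His recursion produces $A=LDU$ and two inverse factors in $O(n^\omega)$ operations of the domain, without rounding errors.

Over the integers this count hides the growth of the operands. They are minors of $A$ and have about $nb$ bits, so the bit cost is $\sO(n^{\omega+1}b)$. Several related problems have faster randomized solutions. The determinant \cite{St05}, the rank \cite{St09} and the Smith form of a nonsingular matrix \cite{BLS} can be found by Las Vegas algorithms in $\sO(n^\omega b)$ bit operations. The inverse can be found in $\sO(n^3(b+\log\kappa(A)))$ \cite{St15}, where $\kappa(A)$ is the condition number. For deterministic computation of one determinant, the recent paper \cite{Re} reports $\sO(n^{\omega+1}b)$ as the best bound. The factor $D$ contains up to $n$ different determinants, and we know no published bound below $\sO(n^{\omega+1}b)$ for it, even with randomization. Fast floating point algorithms \cite{DDH} control the backward error. To control the error in the factors themselves, their precision must cover the condition numbers of the leading blocks, which may again take about $nb$ bits.

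In this paper we remove the extra factor $n$. We compute $D$ exactly, and the other four factors with a guaranteed normwise relative error, at the bit cost of one matrix product. The algorithm is deterministic and applies to every integer matrix.

The minors of an $m\times m$ block of a Schur complement have a common denominator and only $\sO(nb)$ bits. We use this to store the block exactly in $\sO(nb/m)$ bits per entry, and we show how to add and multiply blocks in this form. The trade of dimension against precision comes from \cite{EGV,St05,BLS}. Writing a rational matrix modulo $\Z$ as a sum of outer products with decreasing denominators is Storjohann's outer product formula \cite{St15}. A recursion that halves the dimension and doubles the size of the entries was used for polynomial matrices in \cite{JV,ZLS}. We add a second, real expansion which absorbs ill conditioning, a rule that joins the two expansions into an exact representation, and a deterministic procedure that compresses the result of each operation.

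\section{Initial statement of the problem}

Let $A\in\Z^{n\times n}$ have rank $r\ge1$ and entries less than $2^b$ in absolute value. Adding zero rows and columns, we assume that $n$ is a power of two.

An order on the positions of $A$ is {\em admissible} if $(i,j)$ comes after all other $(i',j')$ with $i'\le i$ and $j'\le j$. Visit the positions in such an order. If the current entry is nonzero, call its position a {\em pivot}, and subtract the matrix of rank one that clears its row and its column. Let $(i_t,j_t)$ be the $t$-th pivot, $\pi_t$ its value, and $A^{(t)}$ the matrix after this step, with $A^{(0)}=A$. Then $d_t=\pi_1\cdots\pi_t$ is the minor of $A$ in the rows $i_1,\dots,i_t$ and the columns $j_1,\dots,j_t$. Put $d_0=1$ and
$$
L[:,i_t]=d_{t-1}A^{(t-1)}[:,j_t],\quad U[j_t,:]=d_{t-1}A^{(t-1)}[i_t,:],\quad D[i_t,j_t]=\frac1{d_{t-1}d_t}.
$$
The other columns of $L$ and rows of $U$ are those of the identity matrix $\Id$. The other entries of $D$ are zero. Let $\bar D$ be the $0,1$ matrix that matches the zero rows of $D$ with its zero columns in increasing order, and let $\widehat D=d_r^{-1}(D+\bar D)$. The LDU factorization in the sense of \cite{Ma} is
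\begin{equation}\label{eq:ldu}
A=LDU,\qquad L\widehat DM=\Id,\qquad W\widehat DU=\Id .
\end{equation}
The last two equations define the inverse factors $M$ and $W$. For definiteness we use the order of \cite{Ma}, which visits the quadrants $11,21,12,22$ recursively.

Fix $\omega\in(2,3]$ strictly larger than the exponent of matrix multiplication over $\mathbb Q$, for example $\omega=2.372$ \cite{AD}. We count bit operations on a random access machine, and $\sO$ hides powers of logarithms of the parameters. Norms are Euclidean or spectral, and logarithms are binary. A vector $\tilde x$ approximates $x$ {\em with relative error} $\varepsilon$ if $\|\tilde x-x\|\le\varepsilon\|x\|$. Approximate vectors are sparse lists of floating point numbers.

\begin{theorem}\label{main}
There is a deterministic algorithm with the following properties.

(a) It computes $D$ exactly, with all the pivots and the minors $d_1,\dots,d_r$, in $\sO(n^2r^{\omega-2}b)$ bit operations.

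(b) Given an integer $p$ with $b\le p\le rb$, it computes every column of $L$ and $W$ and every row of $U$ and $M$ with relative error $2^{-p}$ in
$$\sO\big(n\,r^{\omega-1}\,b^{\omega-2}\,p^{3-\omega}\big)$$
further bit operations.
\end{theorem}

For $p=b$ the total cost is $\sO(n^2r^{\omega-2}b)$, which is at most $\sO(n^\omega b)$. The exponent of $n$ cannot be lowered for $p=O(b+\log n)$ without a faster matrix product. Indeed, for
$$A=\begin{pmatrix}\Id&X&0\\0&\Id&Y\\0&0&\Id\end{pmatrix}$$
we have $W=A^{-1}$, and this precision determines its block $XY$.

\section{Preliminary information}

\subsection{Pivots}

\begin{property}\label{piv}
(a) $L$ is lower triangular, $U$ is upper triangular, and $A=LDU$.

(b) The rank of each leading rectangular submatrix equals the number of pivots in it. So the set of pivots is the same for all admissible orders.

(c) A column holds a pivot if and only if it is not a combination of earlier columns. Deleting columns without pivots changes neither the pivots nor their values.

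(d) The pivots of a positive semidefinite matrix lie on the diagonal.
\end{property}

\pf By induction, all visited positions hold zero. So a pivot $(i,j)$ has only zeros above it and to its left, and its update changes only positions $(i',j')$ with $i'\ge i$, $j'\ge j$. This continues the induction and proves triangularity. The final matrix is zero, which means $A=LDU$. As $L$ and $U$ are invertible and triangular, corresponding leading submatrices of $A$ and $D$ have equal ranks. This gives (b) and the first part of (c). A column without a pivot is never used to update other columns, which gives the second part. For (d), go row by row. The current matrix stays positive semidefinite, so a row with zero diagonal entry is zero. \qed

\medskip
The $0,1$ matrix of the pivots is the rank profile matrix of \cite{DPS}. Eliminating pivots in the rows $I$ and the columns $J$ turns a matrix $S$ into its {\em Schur complement} $S-SGS$. Here $G$ has $S[I,J]^{-1}$ in the rows $J$ and the columns $I$, and zeros elsewhere. We write $G(S)$ for this matrix when all the pivots of $S$ are used. If $S$ is nonsingular, then $G(S)=S^{-1}$.

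\subsection{Height}

\begin{definition}
The {\bf height} $\hgt(S)$ of a rational matrix $S$ is the least $h$ with the following property. For some integer $t\ge1$, the product of $t$ with every minor of $S$, including the empty minor $1$, is an integer of absolute value at most $2^h$.
\end{definition}

\begin{property}\label{ht}
(a) The height does not increase under transposition, change of sign, selection or repetition of rows and columns, padding with zeros, passage to a Schur complement, or passage from $S$ to $\left(\begin{smallmatrix}S&\Id\\\Id&0\end{smallmatrix}\right)$. Also $\hgt(G(S))\le\hgt(S)$.

(b) $\hgt(SS')\le\hgt(S)+\hgt(S')+m$, where $m$ is the inner dimension.

(c) An integer matrix of order $m$ with $b$-bit entries has height at most $m(b+\log m)$.
\end{property}

\pf By Sylvester's identity, the nonzero minors of a Schur complement are minors of $S$ divided by $\pm\det S[I,J]$. So we may replace $t$ by $|t\det S[I,J]|$. For the other operations in (a), every nonzero new minor is an old minor up to sign. The matrix $-G(S)$ is a block of a Schur complement of the bordered matrix. Part (b) follows from the Cauchy--Binet formula, and (c) from Hadamard's inequality. \qed

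\subsection{Known algorithms}

We use softly linear integer arithmetic and remainder trees \cite{GG}, and the bound $\sO(s^\omega p)$ for multiplying matrices of order $s$ with $p$-bit entries. We also use two deterministic algorithms.

\smallskip\noindent
{\bf (F1)} (Storjohann \cite[Chapter 7]{St00}.) Let $B$ be a matrix over $\Z/\delta\Z$ with both dimensions at most $s$. Its Smith form and invertible left and right transformation matrices can be computed in $\sO(s^\omega\log2\delta)$ bit operations. A second application gives the inverses of the transformations.

\smallskip\noindent
{\bf (F2)} (Sch\"onhage's reduction \cite{Sch}, analysed in floating point by Sobczyk \cite{So}.) Let $H$ be real symmetric of order $s$, and let $0<\varepsilon<1$. In $\sO(s^\omega)$ floating point operations with $O(\log(2s/\varepsilon))$ bits, one can compute a symmetric tridiagonal $\Theta$ and a matrix $\tilde{\cal O}$ such that $\|\tilde{\cal O}\tilde{\cal O}^T-\Id\|\le\varepsilon$ and $\|H-\tilde{\cal O}\Theta\tilde{\cal O}^T\|\le\varepsilon\|H\|$.

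\smallskip
Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, continued by zeros.

\begin{theorem}\label{rows}
Let $B$ be a real matrix of order $s$, given to sufficient precision, and let $j\ge1$ and $0<\varepsilon<1$. In $\sO(s^\omega\log(2s/\varepsilon))$ bit operations we can approximate within $\varepsilon$ an orthogonal matrix $\cal O$ with the following property. The rows of ${\cal O}^TB$ after the first $2j$ form a matrix of norm at most $\sqrt s\,(\sigma_{j+1}(B)+\varepsilon\|B\|)$.
\end{theorem}

\pf Apply (F2) to $BB^T$ with accuracy a small multiple of $\varepsilon^2$, and let $\cal O$ be the orthogonal polar factor of $\tilde{\cal O}$. Then $\|{\cal O}^TBB^T{\cal O}-\Theta\|\le\theta$, where $\theta=\varepsilon^2\|B\|^2/2$. The principal submatrices of $\Theta$ on the even and on the odd indices are diagonal. By interlacing, each has at most $j$ entries larger than $\sigma_{j+1}(B)^2+\theta$. Permute the columns of $\cal O$ so that the $2j$ largest diagonal entries of $\Theta$ come first. Every later row of ${\cal O}^TB$ then has squared norm at most $\sigma_{j+1}(B)^2+2\theta$. \qed

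\section{General statement of the problem}

The recursion needs an exact arithmetic for rational matrices of order $m$ and height at most $h$. Let $m$ and $h$ be powers of two with
\begin{equation}\label{eq:par}
h\ge\gamma\,m\log 2m ,
\end{equation}
where $\gamma$ is a large absolute constant. Put
$$\beta=h/m,\qquad e=\lceil\log_4m\rceil,\qquad \mu(m)=m^{\omega-1}h=m^\omega\beta .$$
Note that $m\le4^e\le2m$. Smaller and rectangular matrices are padded with zeros. During a recursion $h$ is fixed, and $m$ varies.

\begin{definition}
A {\bf term} is a triple $(X,Y,\delta)$ with $X\in\Z^{m\times k}$, $Y\in\Z^{k\times m}$ and an integer $\delta\ge1$. It represents the matrix $T=XY/\delta$. Its {\bf width} is $k$. It has {\bf length} at most $p$ if $\delta$ and all the entries are at most $2^p$ in absolute value. It is of {\bf level} $i$, $0\le i\le e$, if it has width $O(4^i)$ and length $O(h/4^i)$.
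\end{definition}

Two terms are added by concatenating their factors over the product of their denominators. Widths and lengths then add.

Expand each entry of $X$ and of $Y/\delta$ in base $2^\beta$, giving the digits the sign of the entry:
$$X=\sum_{a\ge0}2^{a\beta}X_a,\qquad Y/\delta=\sum_{l\in\Z}2^{l\beta}Y_l .$$
Then $T=T^\ip+T^\fr$, where
\begin{equation}\label{eq:split}
T^\ip=\sum_{a+l\ge0}2^{(a+l)\beta}X_aY_l,\qquad T^\fr=\sum_{a+l<0}2^{(a+l)\beta}X_aY_l .
\end{equation}
The first part is an integer matrix. The second part is small, as we verify in Section~\ref{aux}.

\begin{definition}
A {\bf code} of $S$ is an exact representation
\begin{equation}\label{eq:code}
S=Z+\sum_{i=0}^eT_i^\fr+\sum_{i=0}^e(T'_i)^\ip .
\end{equation}
Here $Z$ is an integer matrix with entries at most $2^{7\beta}$ in absolute value. The terms $T_i$ and $T_i'$ have width at most $c_0 4^i$ and length at most $c_0h/4^i$, where $c_0$ is an absolute constant.
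\end{definition}

A code takes $\sO(mh)$ bits. The first sum accounts for the denominators of $S$, and the second for its large singular values. An integer matrix with entries at most $2^{7\beta}$ is its own code.

\begin{theorem}\label{arith}
For suitable $c_0$ and $\gamma$, each of the following takes $\sO(\mu(m))$ bit operations.

(a) From codes of $S$ and $\tilde S$, compute a code of $S^T$, $S\pm\tilde S$, $S\tilde S$, or a matrix of order $m/2$, $m$ or $2m$ obtained from $S$ by selecting, permuting and padding rows and columns. We assume that the result has height at most $h$ and that its order satisfies (\ref{eq:par}).

(b) From a code of $S$ with $\|S\|\le1$, approximate $S$ within $2^{-\beta}$.

(c) For $m=1$, convert between a code and a fraction of height at most $h$.
\end{theorem}

The proof is given in Section~\ref{aux} and does not use Section~\ref{design}.

\section{Dichotomous recursive design}\label{design}

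In this section exact matrices are held as codes. The condition $h\gg x$ means that $h$ is at least a sufficiently large absolute constant times $x$.

\subsection{The pivots}

The recursion of \cite{Ma} makes four calls of half the order. With $h$ fixed, that would cost $m^2h$. We make two calls, each restricted to the columns that hold its pivots. These columns are found from a Gram matrix.

The procedure $\Sweep(S)$ returns the pivots of $S$ in row by row order, their values, and a code of $G(S)$. It has a general mode, and a symmetric mode for positive semidefinite $S$.

\medskip\noindent
{\bf (1)} If $m=1$, decode $S=[s]$. Return no pivot and $G=[0]$ if $s=0$. Otherwise return the pivot $s$ and $G=[1/s]$.

\smallskip\noindent
{\bf (2)} If $m>1$, put $B=\left(\begin{smallmatrix}S&\Id\\\Id&0\end{smallmatrix}\right)$. For $P$ equal to the first and then to the second half of $[1,m]$, do the following.

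(2.1) Let $R=B[P,[1,m]]$. In the symmetric mode put $J=P$. In the general mode, find the pivot columns of $R^TR$ by the symmetric mode, and complete them to a set $J$ of $m/2$ columns.

(2.2) Call $\Sweep(R[:,J])$ in the current mode, with $J$ in increasing order, and record its pivots. Place the returned matrix in the rows $J$ and the columns $P$ of a zero matrix $G'$.

(2.3) Replace $B$ by $B-BG'B$.

\smallskip\noindent
{\bf (3)} Return the recorded pivots and the negative of the lower right block of $B$.

\begin{theorem}\label{sweep}
If $h\gg\hgt(S)+m\log2m$, then $\Sweep(S)$ is correct and takes $\sO(\mu(m))$ bit operations.
\end{theorem}

\pf Row by row elimination in the rows $P$ is the elimination of $R$. The matrices $R$ and $R^TR$ have the same kernel, and hence the same pivot columns by Property~\ref{piv}(c). There are at most $m/2$ of them. In the symmetric mode they lie in $P$ by Property~\ref{piv}(d), and $R[:,P]$ is positive semidefinite. So (2.2) finds exactly the pivots of $R$, and (2.3) eliminates them from $B$. At the end the lower right block of $B$ is $-G(S)$.

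By Property~\ref{ht}, the matrices $B$, $G'$ and $R[:,J]$ have height at most $\hgt(S)$. Thus the height of the argument does not grow in the calls (2.2). It grows to at most $2\hgt(S)+m$ when we pass to $R^TR$. This happens at most once on any branch, because the symmetric mode forms no Gram matrices. All intermediate products therefore have height $O(\hgt(S)+m)$, and Theorem~\ref{arith} applies.

The cost of the symmetric mode satisfies $t(m)\le2t(m/2)+\sO(\mu(m))$. Since $2\mu(m/2)\le\mu(m)$, it is $\sO(\mu(m))$. The general mode then satisfies the same recurrence. \qed

\subsection{The triangular factors}

Call $S$ {\em strongly regular} if all its leading principal minors are nonzero. Then $S=\Lambda\diag(\pi_1,\dots,\pi_m)\Upsilon$, with $\Lambda$ unit lower and $\Upsilon$ unit upper triangular. Let $F$ be any matrix with $m$ columns. We want the columns of $F\Upsilon^{-1}$.

Halve $[1,m]$ recursively. For an interval $P$ of this tree, eliminate from $\binom SF$ the diagonal pivots that precede $P$. Let $S_P$ be the resulting block in the rows and columns $P$ of the upper part. Let $F_P$ be the columns $P$ of the lower part. If $P$ has halves $P_1,P_2$ and $S_P=\left(\begin{smallmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{smallmatrix}\right)$, then
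\begin{equation}\label{eq:K}
\begin{gathered}
S_{P_1}=S_{11},\qquad S_{P_2}=S_{22}-S_{21}S_{11}^{-1}S_{12},\\
F_{P_u}=F_PK_u,\qquad K_1=\binom{\Id}{0},\qquad K_2=\binom{-S_{11}^{-1}S_{12}}{\Id}.
\end{gathered}
\end{equation}
At a leaf, $F_{\{t\}}$ is column $t$ of $F\Upsilon^{-1}$. All $S_P$ and $F_P$ have height at most $\hgt\binom SF$.

The matrices $F_P$ are too tall to be kept exactly, and the products $F_PK_u$ may suffer heavy cancellation. We therefore keep exactly only a short matrix $\Gamma_P$, and recover $F_P$ from it through a product of matrices of norm at most one.

\begin{theorem}\label{panel}
Let $S$ be strongly regular of order $m$, and let $F$ be a $2m\times m$ matrix of rank $m$, both given by codes. Let $p\ge1$ and $h\gg\hgt\binom SF+m(p+\log^2 2m)$. Then all the columns of $F\Upsilon^{-1}$ can be computed with relative error $2^{-p}$ in $\sO(\mu(m))$ bit operations.
\end{theorem}

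\pf For each interval $P$, of length $k$, we construct a $2k\times k$ matrix $\Gamma_P$ such that
\begin{equation}\label{eq:inv}
F_P=N_P\Gamma_P,\qquad \Gamma_P=\Omega_PF_P,\qquad \|N_P\|\le1,\qquad \|\Omega_P\|\le(6m)^{\log(m/k)},
\end{equation}
where $\Omega_P$ is an integer matrix. We keep codes of $S_P$ and $\Gamma_P$ and an approximation of $N_P$. The matrix $\Omega_P$ is needed only in the proof. At the root, $\Gamma_P=F$ and $N_P=\Omega_P=\Id$.

{\em Passing to a half $P_u$.} The matrix $F_P$ has full column rank, and so has $\Gamma_P$. Hence $C=\Gamma_PK_u$ has rank $k/2$. For a matrix of full column rank write $C^+=(C^TC)^{-1}C^T$. Compute a code of the orthogonal projector $\Pi=CC^+$, using $\Sweep$ for the inverses.

Put $s=2k$ and $\varepsilon=1/(10s)$. Approximate $\Pi$ within $\varepsilon$ by Theorem~\ref{arith}(b), and apply Theorem~\ref{rows} to the approximation with $j=k/2$. For $z$ in the range of $C$ we have $z=\Pi z$. So the last $k$ coordinates of ${\cal O}^Tz$ have norm at most $(3\sqrt s+1)\varepsilon\|z\|\le\|z\|/2$. Consequently the first $k$ rows $V_0$ of the computed ${\cal O}^T$ satisfy $\|V_0z\|\ge\|z\|/2$. Round $2sV_0$ to an integer matrix $V$. The rounding error has norm at most $s/2$, so
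$$\|V\|\le3s\le6m,\qquad \|Vz\|\ge\|z\|\quad\hbox{for all $z$ in the range of $C$.}$$
In particular $VC$ has full column rank. Put
$$\Gamma_{P_u}=VC,\qquad \Phi=C(VC)^+,\qquad N_{P_u}=N_P\Phi,\qquad \Omega_{P_u}=V\Omega_P .$$
For every $y$ we have $\|\Phi y\|\le\|V\Phi y\|\le\|y\|$, because $V\Phi$ is an orthogonal projector. Also $C=\Phi\Gamma_{P_u}$. Together with (\ref{eq:K}), this proves (\ref{eq:inv}) for $P_u$.

{\em Heights.} Apply the Cauchy--Binet formula to $\Gamma_P=\Omega_PF_P$. A minor of $\Omega_P$ of order at most $m$ is an integer with $O(m\log^22m)$ bits. Hence $\hgt(\Gamma_P)\le\hgt\binom SF+O(m\log^22m)$ at every depth. All other exact matrices of the step arise from $S_P$, $\Gamma_P$ and $V$ by a bounded number of the operations in Property~\ref{ht}. So Theorems~\ref{arith} and \ref{sweep} apply. The exact part of a step costs $\sO(\mu(k))$, and the sum over the tree is $\sO(\mu(m))$.

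{\em Errors.} Let $p'=p+c\log^22m$ for a large constant $c$. We may assume $p'\le h/2m$. Approximate each $\Phi$ within $2^{-p'}$ by Theorem~\ref{arith}(b), and multiply down the tree with the same accuracy. Since all exact factors have norm at most one, each $N_P$ is obtained within $O(2^{-p'}\log2m)$. The products for all intervals of length $k$ cost $\sO((m/k)^2k^\omega p')$, which is $\sO(\mu(m))$.

At a leaf, decode the two entries of $\Gamma_{\{t\}}$, round them to $p'$ significant bits, and multiply by the approximation of $N_{\{t\}}$. By (\ref{eq:inv}), the error is
$$O(2^{-p'}\log2m)\,\|\Gamma_{\{t\}}\|\le O(2^{-p'}\log2m)\,(6m)^{\log m}\,\|F_{\{t\}}\| .$$
For large $c$ this is at most $2^{-p}\|F_{\{t\}}\|$. \qed

\medskip
For higher precision it is cheaper to do the first levels exactly, by a recursion over pairs of intervals. A recursion of this shape is used in \cite{Ha}.

\begin{theorem}\label{regular}
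Let $A$ be a strongly regular integer matrix of order $n$, a power of two, with $b$-bit entries and unit upper factor $\Upsilon$. Let $b\le p\le nb$. Then the columns of $A\Upsilon^{-1}$ and $\Upsilon^{-1}$ can be computed with relative error $2^{-p}$ in $\sO(n^\omega b^{\omega-2}p^{3-\omega})$ bit operations.
\end{theorem}

\pf Take $S=A$, and $F=A$ or $F=\Id$. Choose $h=\Theta(n(b+\log^22n))$ with a large constant. Let $m_0$ be the largest power of two not exceeding $nb/p$.

For each pair $(P,P')$ of tree intervals of equal length $m\ge m_0$, compute codes of $S_P$ and $F_P[P',:]$. By (\ref{eq:K}), the four pairs of halves are obtained from the pair $(P,P')$ in $\sO(\mu(m))$ operations.

The block $F_P[P,:]$ equals $S_P$ if $F=A$, and $\Id$ if $F=\Id$. In both cases it is nonsingular. So at length $m_0$ we can apply Theorem~\ref{panel} to $S_P$ and the matrix formed by $F_P[P,:]$ and $F_P[P',:]$, with precision $p+\lceil\log2n\rceil$. Its condition on $h$ holds because $m_0p\le nb$.

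Let $x$ be column $t$ of $F\Upsilon^{-1}$, where $t\in P$. We obtain its part $x[P']$ with error at most $2^{-p}\|x\|\sqrt2/(2n)$. There are at most $n$ parts, so $x$ has relative error $2^{-p}$. Since $\omega\le3$, the total cost is
$$\sum_{m\ge m_0}(n/m)^2\,\sO(m^{\omega-1}h)=\sO(n^2m_0^{\omega-3}h)=\sO(n^\omega b^{\omega-2}p^{3-\omega}),$$
where $m$ runs over powers of two. \qed

\section{Algorithm of LDU-decomposition}

The input is $A$ and $p$. The rank need not be known.

\medskip\noindent
{\bf (1)} For $\rho=1,2,4,\dots$ make the following attempt, with $h=\Theta(\rho(b+\log2\rho))$. Cut $A$ into blocks of order $\rho$ and visit them row by row. Keep the lists $I,J$ of the pivot rows and columns found so far. For the block in the rows $P$ and the columns $P'$, compute a code of
$$A[P,P']-A[P,J]\,A[I,J]^{-1}A[I,P'] ,$$
using $\Sweep$ for the inverse. Apply $\Sweep$ to this matrix and add its pivots to the lists. Abandon the attempt as soon as there are more than $\rho$ pivots. Stop after the first complete attempt.

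\smallskip\noindent
{\bf (2)} Sort the pivots in the quadrant order. Apply $\Sweep$ to the $r\times r$ matrix $(A[i_s,j_t])_{s,t}$. This gives $\pi_1,\dots,\pi_r$, and hence $d_1,\dots,d_r$ and $D$.

\smallskip\noindent
{\bf (3)} Move the rows $i_1,\dots,i_r$ and the columns $j_1,\dots,j_r$ to the front, keeping the others in order. Add $\diag(0_r,\Id_{n-r})$, and call the result $A'$.

\smallskip\noindent
{\bf (4)} For each block $P\ne[1,\rho]$ of $\rho$ indices, put $K=[1,\rho]\cup P$. If $\rho=n$, take only $K=[1,n]$. Apply Theorem~\ref{regular} to $A'[K,K]$ and its transpose, with both $b$ and $p$ increased by $\lceil\log4n\rceil$.

\smallskip\noindent
{\bf (5)} Assemble the vectors, scale them according to (\ref{eq:scale}) below, and undo the permutations.

\medskip\noindent
{\bf Proof of Theorem \ref{main}.}
(a) The order used in step (1) is admissible. By Property~\ref{piv}(b), an attempt succeeds exactly when $\rho\ge r$, and then it finds all the pivots. So the last attempt has $r\le\rho<2r$. Each matrix passed to $\Sweep$ has height $O(\rho(b+\log2\rho))$ by Property~\ref{ht}. An attempt therefore costs $(n/\rho)^2\,\sO(\rho^\omega b)$, and all attempts cost $\sO(n^2r^{\omega-2}b)$. The matrix in step (2) has leading minors $d_1,\dots,d_r\ne0$, so its pivots are diagonal and have the values $\pi_t$. This step costs $\sO(r^\omega b)$.

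(b) The permuted matrix $A$ equals $\Lambda\diag(\pi_1,\dots,\pi_r,0,\dots,0)\Upsilon$, where the last $n-r$ columns of $\Lambda$ and rows of $\Upsilon$ are those of $\Id$. Hence
$$A'=\Lambda\diag(\pi_1,\dots,\pi_r,1,\dots,1)\Upsilon$$
is strongly regular. Put $\Delta=\diag(d_1,\dots,d_r,1,\dots,1)$ and $\Delta'=\diag(d_0,\dots,d_{r-1},1,\dots,1)$. Up to the permutations of step (3), the definitions in Section 1 give
\begin{equation}\label{eq:scale}
L=\Lambda\Delta,\qquad U=\Delta\Upsilon,\qquad M=d_r\Delta'\Lambda^{-1},\qquad W=d_r\Upsilon^{-1}\Delta' .
\end{equation}
These are integer matrices, by Sylvester's identity and Cramer's rule.

Each set $K$ contains $[1,r]$. So $A'[K,K]$ is strongly regular, with unit factors $\Lambda[K,K]$ and $\Upsilon[K,K]$. Column $t$ of $\Upsilon^{-1}$ is supported in $[1,r]\cup\{t\}$. It is therefore a column of $\Upsilon[K,K]^{-1}$ for some $K$. For $t\le r$, the part in the rows $K$ of column $t$ of $\Lambda$ is column $t$ of $A'[K,K]\Upsilon[K,K]^{-1}$ divided by $\pi_t$. The added precision covers the assembly of at most $n$ parts and the rounding of the scalars. The transposes give the rows of $\Lambda^{-1}$ and $\Upsilon$ in the same way. Entries known to be zero are set to zero, which does not increase the error.

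There are at most $n/\rho$ sets $K$, each of size $\rho$ or $2\rho$. Each costs $\sO(\rho^\omega b^{\omega-2}p^{3-\omega})$. Step (5) costs $\sO(nrp)$, which is within the claimed bound because $p\le rb$. \qed

\medskip
If the recursion of Theorem~\ref{regular} is continued to $m_0=1$, its leaves can be decoded exactly. So at the end $p=rb$ of the range, the further cost $\sO(nr^2b)$ gives the four factors without error.

\begin{corollary}
Let $B$ be a nonsingular integer matrix of order $n$ with $b$-bit entries, and let $p\ge1$. The squared lengths of all its Gram--Schmidt vectors can be computed exactly in $\sO(n^\omega b)$ bit operations. The orthogonal factor of its QR factorization can be computed within $2^{-p}$ in $\sO(n^\omega(b+p))$ bit operations. Both algorithms are deterministic.
\end{corollary}

\pf Pad $B$ with an identity block to an order that is a power of two. The squared lengths are the pivots of $S=B^TB$, and the Gram--Schmidt vectors are the columns of $B\Upsilon^{-1}$. Apply Theorem~\ref{main}(a), and Theorem~\ref{panel} with $F=\binom B0$ and precision $p+O(\log2n)$. Then normalize the columns. \qed

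\subsection{Auxiliary theorems}\label{aux}

It remains to prove Theorem~\ref{arith}. The constants are chosen in this order: $\kappa$ in Theorem~\ref{cut}, then $c_0=142\kappa$, then $\gamma$. By (\ref{eq:par}), any fixed power of $2m$ is at most $2^\beta$ once $\gamma$ is large.

First we bound the parts $T^\fr$ in a code. For each $a$, the entries of $\sum_{l<-a}2^{(a+l)\beta}Y_l$ have absolute value at most $1$. The nonzero matrices $X_a$ have at most $3c_0^2m$ columns in total. Hence $\|T^\fr\|\le3c_0^2m^22^\beta$, and for large $\gamma$,
\begin{equation}\label{eq:small}
\sum_{i=0}^e\big(\|T_i^\fr\|+\|(T_i')^\fr\|\big)\le2^{2\beta}.
\end{equation}

\begin{theorem}\label{apply}
Let $T$ be a term of level $i$. Let $0\le i'\le e$ and $p'=O(h/4^{i'})$. Let $V$ be an integer matrix with $m$ rows, $O(4^{i'})$ columns and entries of $O(h/4^{i'})$ bits. In $\sO(\mu(m))$ bit operations we can compute $T^\ip V$ modulo any integer $q\le2^{p'}$, and $T^\fr V$ within $2^{-p'}$. The same holds for $V^TT^\ip$ and $V^TT^\fr$.
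\end{theorem}

\pf Only $O(m/4^i)$ indices $a$ and $l$ occur in $T^\ip$. So the matrices $Y_l$ involved, stacked together, have $O(m)$ rows. Cutting the entries of $V$ into digits of $\beta$ bits gives a matrix with $O(m)$ columns. One product of order $O(m)$ with $\beta$-bit entries therefore gives all the $Y_lV$.

The sums $H_a=\sum_{l\ge-a}2^{(a+l)\beta}Y_lV$ satisfy
$$H_{a+1}=2^\beta H_a+Y_{-a-1}V .$$
Run this recurrence modulo $q$, starting from a negative $a$ for which the sum is empty. It handles $O(m4^{i'})$ numbers of $O(h/4^{i'})$ bits, so it costs $\sO(mh)$. Then $T^\ip V=\sum_aX_aH_a$ is found modulo $q$ by one more product of the same shape.

Suppose $i'\ge i$. To get $T^\fr V$ within $2^{-p'}$, we may drop the digits $Y_l$ with $l<-cm/4^i$, for a large constant $c$. The sums $H'_a=\sum_{l<-a}2^{(a+l)\beta}Y_lV$ satisfy
$$H'_a=2^{-\beta}(H'_{a+1}+Y_{-a-1}V).$$
This recurrence does not amplify errors. Run it in fixed point with $O(h/4^{i'})$ bits, and form $\sum_aX_aH'_a$ as before.

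Suppose $i'<i$. Then $T^\ip V$ and $XYV$ have entries of $O(h/4^{i'})$ bits, and $XY$ is the integer part of the term $(X,Y,1)$. Both are found exactly by using a large enough modulus. Finally $T^\fr V=XYV/\delta-T^\ip V$.

For products on the left, exchange the roles of the two digit sequences. \qed

\medskip
We treat denominators and magnitudes together, using a symbol $v\in\{f,\infty\}$. Let $\ell_f(R)$ be the logarithm of the least common denominator of the entries of $R$. Let $\ell_\infty(R)=\log(1+\|R\|)$. In both cases $\ell_v(R\pm R')\le\ell_v(R)+\ell_v(R')$. Define
$$a_j^v(R)=\min\{\ell_v(R-R'):\ \operatorname{rank}R'\le j\},$$
where $R'$ is rational for $v=f$ and real for $v=\infty$. Then $a_j^\infty(R)=\log(1+\sigma_{j+1}(R))$.

A rational matrix $R$ is equivalent, by unimodular integer matrices, to $\diag(n_i/s_i)$ with reduced fractions and $s_{i+1}\mid s_i$. We put $s_i=1$ for zero entries and for $i>m$. The group $(R\Z^m+\Z^m)/\Z^m$ is the direct sum of the groups $\Z/s_i\Z$.

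\begin{theorem}\label{decay}
We have $a_j^f(R)=\log s_{j+1}$. If $\hgt(R)\le h$, then $a_j^v(R)\le3h/(j+1)$ for both $v$ and all $j\ge0$.
\end{theorem}

\pf Removing the first $j$ diagonal entries shows that $a_j^f\le\log s_{j+1}$. Conversely, let $t(R-R')$ be integral, with $R'$ of rank at most $j$. Then $(tR\Z^m+\Z^m)/\Z^m$ is generated by $j$ elements. It is the direct sum of cyclic groups of orders $s_i/\gcd(s_i,t)$. A prime dividing the order number $j+1$ would divide all the earlier orders, which is impossible. So $s_{j+1}\mid t$.

For $j\ge m$ we have $a_j^v=0$, so let $j<m$. Take $t\le2^h$ as in the definition of height. By the Cauchy--Binet formula, $t\prod_{i\le j+1}n_i/s_i$ is an integer. The number $s_{j+1}$ divides each of these $s_i$ and is coprime to each of these $n_i$. Hence $s_{j+1}^{j+1}\mid t$, and $a_j^f\le h/(j+1)$.

The product $\sigma_1\cdots\sigma_{j+1}$ is the norm of the matrix of minors of order $j+1$. It is therefore at most $2^{m+h}$. So $a_j^\infty\le1+(m+h)/(j+1)\le3h/(j+1)$. \qed

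\begin{theorem}\label{cut}
There is an absolute constant $\kappa\ge1$ with the following property. Put $\eta_f=0$ and $\eta_\infty=\kappa\log2m$. Let $T$ be a term of width $k$ and length $p\ge1$, and let $j\ge1$. In $\sO(mk^{\omega-1}p)$ bit operations we can compute a term $Q=\Cut_v(T,j)$ of width at most $2j$ and length at most $\kappa(\ell_v(T)+\log2m)$, such that
$$\ell_v(T-Q)\le a_j^v(T)+\eta_v .$$
\end{theorem}

\pf Let $T=XY/\delta$. In both cases we first reduce to a core matrix of order at most $\min(m,4k)$. If $m\le4k$, we just form the product $XY$.

{\em The case $v=f$.} Work modulo $\delta$. By (F1), an invertible transformation of $2k$ rows of $X$ makes $k$ of them zero. Repeating this $O(m/k)$ times leaves $k$ nonzero rows. Treat the columns of $Y$ in the same way, and apply (F1) to the core. We obtain
$$XY\equiv {\cal U}\diag(g_1,\dots,g_m){\cal V}\pmod\delta,\qquad g_1\mid g_2\mid\dots\mid g_m\mid\delta ,$$
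where $g_i=\delta$ for $i>k$. The invertible matrices ${\cal U}$ and ${\cal V}$ are held as products of small transformations. Their first $\min(k,m)$ columns $u_i$ and rows $w_i$ are found within the stated cost.

The column module of $XY$ modulo $\delta$ is isomorphic to $(T\Z^m+\Z^m)/\Z^m$. So $s_i=\delta/g_i$, and $T-\sum_iu_iw_i/s_i$ is integral. Let $Q$ be the sum of the first $j$ summands, or of all if there are fewer. Write it over the denominator $s_1$, and reduce the entries of its factors modulo $s_1$. Its length is at most $\log s_1=\ell_f(T)$, and $\ell_f(T-Q)\le\log s_{j+1}=a_j^f(T)$.

{\em The case $v=\infty$.} A block of at most $4k$ rows of $X$, padded with zero columns, has $\sigma_{k+1}=0$. By Theorem~\ref{rows}, an orthogonal transformation makes all but $2k$ of its rows negligible. Repeat this $O(m/k)$ times, and treat $Y$ in the same way. All steps are orthogonal up to the working accuracy. So $O(p+\log 2mk)$ bits give a core $K$ with
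$$\|T-{\cal O}_1\diag(K,0){\cal O}_2\|\le1$$
for orthogonal ${\cal O}_1,{\cal O}_2$, which are held approximately as products of small transformations.

Apply Theorem~\ref{rows} to $K$ with the given $j$, and keep at most $2j$ rows. Undoing the transformations, we get matrices $X',Y'$ of inner dimension at most $\min(2j,m)$ with
$$\|X'\|\le2,\quad \|Y'\|\le2(\|T\|+1),\quad \|T-X'Y'\|=O\big(\sqrt m\,(1+\sigma_{j+1}(T))\big).$$
Round $Y'$ to integers. Let $2^\lambda$ be the least power of two exceeding all its entries in absolute value, with $\lambda\ge0$. Round $X'$ to multiples of $2^{-\lambda}$. These roundings add $O(m^2)$ to the error. The resulting term has length $O(\ell_\infty(T)+\log2m)$, with an absolute constant. \qed

\begin{definition}
A {\bf $v$-chain} for $S$ is a list of terms $T_0,\dots,T_e$, with $T_i$ of level $i$, whose remainder $E=S-\sum T_i$ is integral if $v=f$, and has norm at most $2^{5\beta}$ if $v=\infty$.
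\end{definition}

The constants implicit in the levels grow with each arithmetic operation. The next theorem resets them to $c_0$. They affect only its running time.

\begin{theorem}\label{compress}
Let $\hgt(S)\le h$, and let $T_0,\dots,T_e$ be a $v$-chain for $S$. In $\sO(\mu(m))$ bit operations we can compute terms $Q_0,\dots,Q_e$, where $Q_i$ has width at most $c_04^i$ and length at most $c_0h/4^i$. The difference $\sum T_i-\sum Q_i$ is integral if $v=f$, and has norm at most $2^\beta$ if $v=\infty$.
\end{theorem}

\pf We omit the index $v$. Put $S^*=\sum T_i$, $T_l=0$ for $l>e$, and $R_i=\sum_{l\ge i}T_l$. Since $\ell(E)\le6h/m$, Theorem~\ref{decay} gives $a_j(S^*)\le9h/(j+1)$ for all $j$. Also $\ell(T_l)=O(h/4^l)$. So there is a constant $d\ge1$ with
$$\sum_{l\ge i+d}\ell(T_l)\le h/4^i\qquad\hbox{for all }i\ge0 .$$

Start with the term $C_0=T_0+\dots+T_{d-1}$. For $i=0,\dots,e$ put $Q_i=\Cut(C_i,4^i)$. If $i<e$, put also
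$$C_i'=\Cut(C_i-Q_i,k_i'),\qquad C_{i+1}=C_i'+T_{i+d},$$
where $k_i'$ is the width of $C_i-Q_i$. This second cut only shortens the numbers: the error $\Xi_i=C_i-Q_i-C_i'$ has $\ell(\Xi_i)\le\eta$. By induction,
\begin{equation}\label{eq:carry}
S^*=\sum_{l<i}Q_l+C_i+R_{i+d}+\sum_{l<i}\Xi_l .
\end{equation}
A sum of at most $e+1$ matrices with $\ell\le\eta$ is integral if $v=f$. If $v=\infty$, it has norm at most $(e+1)(2m)^\kappa\le2^\beta-1$. So the last sum in (\ref{eq:carry}) has $\ell\le\beta\le2h/4^i$. Likewise $\eta\le2h/4^i$.

The first sum in (\ref{eq:carry}) has rank at most $2(4^i-1)/3$. Subtract it from a best approximation of $S^*$ of rank at most $j=(4^i+2)/3$. The result has rank at most $4^i$. Therefore
$$a_{4^i}(C_i)\le a_j(S^*)+h/4^i+2h/4^i\le30h/4^i .$$
It follows that
$$\ell(C_i-Q_i)\le32h/4^i,\qquad \ell(C_i')\le34h/4^i,\qquad \ell(C_{i+1})\le35h/4^i .$$
Also $\ell(C_0)\le a_0(S^*)+\ell(R_d)\le10h$. Thus $\ell(C_i)\le140h/4^i$ for all $i$. By Theorem~\ref{cut}, $Q_i$ has length at most $142\kappa h/4^i$ and width at most $2\cdot4^i$.

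The same theorem shows that $C_i'$ has length $O(h/4^i)$. The widths $k_i$ of the $C_i$ satisfy $k_{i+1}\le2k_i+O(4^i)$, so $k_i=O(4^i)$. Hence each $C_i$ is of level $i$, and its two cuts cost $\sO(m4^{i(\omega-2)}h)$, which is $\sO(\mu(m))$.

Finally $4^e\ge m$, so $\ell(C_e-Q_e)\le\eta$. As $R_{e+d}=0$, equation (\ref{eq:carry}) for $i=e$ gives the last claim. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{arith}.}
For (a), we pass from codes to chains, perform the operation on chains, and return to a code.

{\em From a code to chains.} In (\ref{eq:code}), the terms $T_i$ form an $f$-chain with remainder
$$E=Z+\sum_i\big((T_i')^\ip-T_i^\ip\big).$$
The terms $T_i'$, with $(Z,\Id,1)$ added to the last one, form an $\infty$-chain with remainder
$$E'=\sum_i\big(T_i^\fr-(T_i')^\fr\big),$$
and $\|E'\|\le2^{2\beta}$ by (\ref{eq:small}). By Theorem~\ref{apply}, we can multiply $E$ modulo $q$, and $E'$ approximately, on either side by a matrix $V$ of any level. Taking $V=\Id$ and $i'=e$, we can also compute $S$ modulo any $q$ of $O(\beta)$ bits that is coprime to the denominators of the $T_i$.

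{\em Linear operations.} Sums, differences, transposition and selection are done on the chains term by term. If the order changes, then $e$ changes by at most one, and we append a zero term or merge the last two. The value of $\beta$ is at least half its old value, so the real remainder stays within the required bound.

{\em Products.} Fix $v$. Let $(T_i)$ and $(\tilde T_i)$ be the chains just obtained for $S$ and $\tilde S$, with remainders $E$ and $\tilde E$. Put $R_i=E+\sum_{l\ge i}T_l$, and define $\tilde R_i$ in the same way. Summing the differences $R_i\tilde R_i-R_{i+1}\tilde R_{i+1}$ gives
\begin{equation}\label{eq:prod}
S\tilde S=\sum_{i=0}^e\big(T_i\tilde R_i+R_{i+1}\tilde T_i\big)+E\tilde E .
\end{equation}
Write $T_i=XY/\delta$. For $l\ge i$, the product $Y\tilde T_l$ has numerators and denominator of $O(h/4^i)$ bits. Theorem~\ref{apply} computes it exactly. The product of the denominators of all $\tilde T_l$ with $l\ge i$ also has $O(h/4^i)$ bits.

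If $v=f$, compute $Y\tilde E$ modulo $\delta$. This gives a term of level $i$, with left factor $X$, that differs from $T_i\tilde R_i$ by an integer matrix. If $v=\infty$, approximate $Y\tilde E$ to $O(h/4^i)$ bits. This gives a term of level $i$ within distance $1$ of $T_i\tilde R_i$. The products $R_{i+1}\tilde T_i$ are treated symmetrically. By (\ref{eq:prod}) we have a $v$-chain for $S\tilde S$. Its remainder is integral, or has norm at most $2^{4\beta}+2(e+1)\le2^{5\beta}$.

{\em From chains to a code.} Let $S^\circ$ be the result of the operation, and let $\beta$ refer to its order. Apply Theorem~\ref{compress} to its two chains, obtaining $(Q_i)$ and $(Q_i')$. Put $Z^\circ=S^\circ-\sum Q_i^\fr-\sum(Q_i')^\ip$. Then
$$Z^\circ=\Big(S^\circ-\sum Q_i\Big)+\sum\big(Q_i^\ip-(Q_i')^\ip\big)=\Big(S^\circ-\sum Q_i'\Big)+\sum\big((Q_i')^\fr-Q_i^\fr\big).$$
The first expression shows that $Z^\circ$ is an integer matrix. The second shows that $\|Z^\circ\|\le2^{5\beta}+2^\beta+2^{2\beta}\le2^{7\beta}$.

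It remains to compute $Z^\circ$. The denominators of the $Q_i$ and of the $f$-chains of the operands have $O(h)$ bits in total. By Chebyshev's estimate, some prime of size $O(h)$ divides none of them. A sieve and a remainder tree find it in $\sO(h)$ bit operations. Let $q$ be its least power exceeding $2^{7\beta+1}$; it has $O(\beta)$ bits. Compute the operands modulo $q$, and from them $S^\circ$ modulo $q$. Compute $Q_i^\fr=Q_i-Q_i^\ip$ and $(Q_i')^\ip$ modulo $q$ by Theorem~\ref{apply}. This determines $Z^\circ$ and proves (a).

For (b), the integer matrix $\sum(T_i')^\ip$ in (\ref{eq:code}) has norm at most $2^{9\beta}$, because $\|S\|\le1$. So Theorem~\ref{apply} finds it from its residue modulo $2^{9\beta+2}$. The same theorem approximates the parts $T_i^\fr$.

For (c), decoding uses (\ref{eq:split}) with $T^\fr=T-T^\ip$. A fraction $x/\delta$ has the code $Z=0$, $T_0=T_0'=(x,1,\delta)$. \qed

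\section*{Example}

We run steps (1) and (2) on the matrix of \cite{Ma}, describing the last attempt, $\rho=4$:
$$A=\begin{pmatrix}0&2&3&0\\0&0&0&-3\\5&3&2&1\\0&-1&0&0\end{pmatrix}.$$
The Gram matrix of the upper half has pivots in the columns $2$ and $4$. The first recursive call is made on $\left(\begin{smallmatrix}2&0\\0&-3\end{smallmatrix}\right)$ and gives the pivots $(1,2)$ and $(2,4)$. After the update, the lower half has pivot columns $1$ and $3$. The second call is made on $\left(\begin{smallmatrix}5&-5/2\\0&3/2\end{smallmatrix}\right)$ and gives $(3,1)$ and $(4,3)$.

In the quadrant order the pivots are $(1,2),(3,1),(2,4),(4,3)$, with values $2,5,-3,3/2$. So the minors are $2,10,-30,-45$, and the nonzero entries of $D$ are $1/2$, $1/20$, $-1/300$, $1/1350$, as in \cite{Ma}.

To illustrate (\ref{eq:split}), take base $4$, $X=27=3+2\cdot4+1\cdot16$ and $Y/\delta=5/7$. The numbers $5/7$, $20/7$, $80/7$ have integer parts $0,2,11$ and fractional parts $5/7,6/7,3/7$. Hence
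$$T^\ip=3\cdot0+2\cdot2+1\cdot11=15,\qquad T^\fr=\frac{3\cdot5+2\cdot6+1\cdot3}7=\frac{30}7,$$
and their sum is $135/7=XY/\delta$.

\section*{Conclusion}

For integer matrices, the exact factor $D$ and normwise accurate factors $L$, $U$, $M$, $W$ can be computed deterministically at the bit cost of matrix multiplication, up to logarithmic factors. In particular, all the leading principal minors of a strongly regular integer matrix cost $\sO(n^\omega b)$ bit operations together.

The result concerns the domain $\Z$; it does not change the count of ring operations over an abstract domain. The error in Theorem~\ref{main}(b) is relative to a whole row or column, so a much smaller entry of that row or column may have a large relative error. It would be interesting to obtain entrywise relative accuracy at the same cost. The constants in Theorem~\ref{compress} are large, and we make no claim about practical speed or about the parallel implementation considered in \cite{Ma}.

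\end{document}
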